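# Finding the N-Best List in Hidden Markov Models without Branching or Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The list Viterbi algorithm is a fixed network of additions and comparisons that spends $N$ additions on each trellis edge. Nilsson and Goldberger removed this factor $N$ by means of a data-dependent search and division of probabilities. We determine how much of the saving survives when both are forbidden. Consider a complete trellis with $m\ge4$ layers of $\gamma$ states, whose edge weights are unrestricted real inputs. As $\gamma\to\infty$ with $N=o(\gamma^2/\log^2\gamma)$, the optimal number of additions per inner edge is asymptotically $\lceil 2\sqrt{N+1}\,\rceil-2$. The lower bound holds even if comparisons are free and only the $N$th best score is wanted. For $\gamma\ge4$, $2\le N\le2^\gamma$ and $m>4\log_2N$, the optimum is of order $\gamma^2m\sqrt N+\gamma mN$, up to a factor $\log\gamma$ in the second term. If subtraction is allowed and $N\le\gamma^{1/6}$, a fixed network of size $O(\gamma^2m\log\gamma)$ suffices.

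## 1 Introduction

There are two kinds of methods for computing the N-best list of a hidden Markov model (HMM) with $m$ hidden variables of $\gamma$ states each.

The first kind keeps $N$ partial paths at every state. This is the parallel list Viterbi algorithm [Seshadri and Sundberg 1994], or equivalently the forward algorithm over the N-best semiring [Mohri 2002]. It uses about $\gamma^2mN$ additions. It is a fixed network of max, min and $+$ gates, which makes it convenient for hardware and vector processors.

The second kind makes a preliminary pass and then searches [Soong and Huang 1991] [Eppstein 1998] [Huang and Chiang 2005]. In particular, [Nilsson and Goldberger 2001] showed that the max-marginals from one forward-backward iteration determine the whole list. They extract it in total time

$$O(\gamma^2m+\gamma mN+mN\log(mN)),\tag{1}$$

so that $N$ no longer multiplies the number of edges. Their method branches on the data. It also divides max-marginals, which is subtraction on the logarithmic scale.

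We ask how far this improvement can be carried with the operations of the Viterbi algorithm alone. We prove that a network without branching or subtraction needs

$$\kappa(N)=\lceil2\sqrt{N+1}\,\rceil-2$$

additions per inner edge of a complete trellis, provided $\gamma\ge3\kappa(N)$. We give a network that attains this number, apart from $O(N\log\gamma)$ additions per node. A second lower bound shows that $\Omega(N)$ additions per node are necessary when $\gamma\ge4$, $N\le2^\gamma$ and $m>4\log_2N$. Finally, for $N\le\gamma^{1/6}$ we show that subtraction alone, without branching, reduces the cost per edge to $O(\log\gamma)$. We know of no earlier network of the first kind with $o(N)$ additions per edge, and of no earlier lower bound per edge that grows with $N$.

Lower bounds for $(\max,+)$ circuits are well developed [Jerrum and Snir 1982] [Jukna 2015] [Kluk and Nederlof 2025], and circuits with positive scalar multiplication have also been studied [Hertrich and Stargalla 2026]. These circuits compute convex functions and cannot sort, whereas an N-best decoder needs both max and min. Having both can save exponentially many gates [Jukna and Seiwert 2020], as can subtraction [Fomin *et al.* 2016]. The superpolynomial lower bounds known to us for circuits with max, min and $+$ come from hard monotone Boolean functions, as in [Pudlák 1997].

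Our argument works with real weights. It develops the homogenization and decomposition method of Jerrum and Snir, using the fact that weight can be moved across a trellis node without changing any path score. The same invariance underlies the representation of the joint distribution by max-marginals [Dawid 1992], on which Nilsson and Goldberger rely.

## 2 Basic Structure

The trellis has $m\ge4$ layers of $\gamma\ge2$ nodes. *Stage* $t$ consists of the $\gamma^2$ edges from layer $t$ to layer $t+1$. The nodes in layers $2,\ldots,m-1$ are *inner nodes*, and the $\gamma^2(m-3)$ edges between them are *inner edges*.

A *path* visits one node in each layer, and we identify it with its set of edges. Its parts before and after a node are its *prefix* and *suffix* at that node. Given edge weights $w$, the *score* of a path, prefix or suffix is the sum of its weights. For $N\le\gamma^m$, let $F_N(w)$ be the $N$th largest path score, counted with multiplicity.

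In an HMM the edge $(s,s')$ of stage $t$ has weight

$$\log P(x_{t+1}=s'\mid x_t=s)+\log P(y_{t+1}\mid x_{t+1}=s'),$$

with $\log P(x_1=s,y_1)$ added in stage 1. The score of a path $x$ is then $\log P(x,y)$. Throughout, a decoder must be correct for all real edge weights, as the Viterbi algorithm is. Our lower bounds do not cover decoders that exploit relations among the weights, such as a transition matrix shared by all stages.

A *monotone circuit* is a sequence of gates. Each gate is an edge weight, a real constant, or one of the following functions of earlier gates $g,h$:

- a *comparison*, $\max(g,h)$ or $\min(g,h)$;
- a *scaling* $\alpha g+\beta$, with constants $\alpha>0$ and $\beta$;
- an *addition* $g+h$.

Let $A(\gamma,m,N)$ be the least number of additions in a monotone circuit computing $F_N$. Our constructions compute all of $F_1,\ldots,F_N$.

We use the fact that $n$ numbers can be sorted with $O(n\log n)$ comparison gates [Ajtai *et al.* 1983]. Repeatedly sorting blocks of at most $2N$ numbers therefore gives the $N$ largest of $n$ numbers, in order, with $O(n\log2N)$ comparisons.

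The largest product of two nonnegative integers with sum $s$ is $\lfloor s^2/4\rfloor$. Hence

$$\kappa(N)=\min\{a+b:\ a,b\in\mathbb Z_{\ge0},\ (a+1)(b+1)>N\}.\tag{2}$$

In particular $\sqrt N\le\kappa(N)\le\min(N,2\sqrt N)$.

## 3 Introducing the bound

We first explain informally where (2) comes from.

### 3.1 The three best scores

For an edge $e=(u,v)$, a forward-backward iteration forms two sums. It adds $w(e)$ to the score of the best prefix at $u$, and to the score of the best suffix at $v$. Suppose a path through $e$ uses neither this prefix nor this suffix. Replacing its prefix, its suffix, or both gives three better paths. So two sums per edge are enough for the three best paths.

### 3.2 The fourth best score

The fourth best path may use neither sum.

**Example** Let $m=4$ and $\gamma=2$, and let $e=(u,v)$ be an inner edge of weight 0. Give the edges into $u$ weights $0,-1$, the edges out of $v$ weights $0,-2$, and all other edges weight $-10$. Table 1 shows the four best scores. The forward sum serves the first row and the backward sum serves the first column. The score $-3$ is missed.

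| | best suffix | second suffix |
|---|---|---|
| best prefix | $0$ | $-2$ |
| second prefix | $-1$ | $-3$ |

Table 1: The scores of the paths through $e$

In general, $a$ forward sums and $b$ backward sums miss a cell of an $(a+1)\times(b+1)$ table. Section 5 shows that, for $\gamma\ge3\kappa(N)$, no reorganization of the computation avoids the resulting cost.

| $N$ | 1 | 2–3 | 4–5 | 6–8 | 9–11 | 100 | 1000 |
|---|---|---|---|---|---|---|---|
| $\kappa(N)$ | 1 | 2 | 3 | 4 | 5 | 19 | 62 |

Table 2: Additions per inner edge

## 4 The general circuit

The construction combines meeting in the middle [Horowitz and Sahni 1974] with a standard observation on sorted sums: the sum of an $i$th best and a $j$th best term has rank at least $ij$. Choose $a\ge1$ and $b\ge0$ attaining the minimum in (2). A list that has fewer entries than requested is kept whole.

**FORWARD PHASE:** The *candidates* at a node of layer 2 are its incoming edges. The candidates at a node $v$ of layers $3,\ldots,m-1$ are the survivors at the nodes $u$ of the previous layer, extended by $(u,v)$. Find the $N$ best candidates at each node, in order. The first $a$ are its *survivors*.

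**BACKWARD PHASE:** Find the $N$ best suffixes at each node of layer $m-1$. Then use the usual backward recursion to find the $b$ best suffixes at each node of layers $m-2,\ldots,2$.

**JOINING PHASE:** At each node of layers $2,\ldots,m-2$, add the scores of the $i$th candidate and the $j$th suffix whenever $i>a$ and $ij\le N$. These conditions imply $j\le b$. In layer $m-1$, do the same for all $i,j\ge1$ with $ij\le N$. Output the $N$ largest sums formed in this phase.

**Theorem 1** *This monotone circuit computes $F_1,\ldots,F_N$ with at most*

$$\kappa(N)\gamma^2(m-3)+\gamma(m-2)N(1+\ln\gamma)$$

*additions. Its total size is at most $O(\log2N)$ times this bound.*

**Proof:** By continuity we may assume that distinct edge sets have distinct total weights.

Define the *exit* of a path as its first node in layers $2,\ldots,m-2$ at which its prefix is not a survivor. If there is no such node, the exit is its node in layer $m-1$. Each sum formed at $v$ in the joining phase is the score of a path with exit $v$. Thus different sums belong to different paths.

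Let $x$ be one of the $N$ best paths. At its exit, its prefix is a candidate, say the $i$th, and its suffix has some rank $j$ among all suffixes there. Then $ij$ paths are at least as good as $x$, so $ij\le N$. Hence the score of $x$ is formed, and the output is correct.

The first two phases spend at most $a+b$ additions on each inner edge. A node has at most $\gamma a$ candidates, so joining at a node before layer $m-1$ costs at most $\sum_{i=a+1}^{\gamma a}N/i\le N\ln\gamma$ additions. At a node of layer $m-1$ it costs at most $\sum_{j=1}^{\gamma}N/j\le N(1+\ln\gamma)$. The bound on the total size follows from the selection networks of Section 2. •

## 5 The lower bounds

### 5.1 Normal circuits

An arbitrary circuit may compare sums that have nothing to do with each other. We begin by removing such comparisons.

Let $d$ be a real vector indexed by the edges. The *slope* $\sigma_d(g)$ of a gate is its value on input $d$ when all constant gates and all constants $\beta$ are replaced by zero. A circuit is *balanced* for $d$ if the two arguments of every comparison have equal slopes. In that case induction gives

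$$g(w+\lambda d)=g(w)+\lambda\sigma_d(g)\qquad\text{for all gates }g,\text{ all }w\text{ and all }\lambda\in\mathbb R.\tag{3}$$

To *prune along* $d$, replace each comparison whose arguments have different slopes by a copy of one argument. For max we keep the argument of larger slope, and for min the argument of smaller slope. Additions are left in place.

**Lemma 1** *Pruning along $d$ makes a circuit balanced for $d$. If the circuit was balanced for $d'$, it remains so, with the same slopes $\sigma_{d'}$. Suppose it computed $f$, and that for some constant $c$ and every $w$,*

$$f(w+\lambda d)=f'(w)+\lambda c\qquad\text{for all sufficiently large }\lambda.$$

*Then the pruned circuit computes $f'$.*

**Proof:** Each replacement preserves the slope $\sigma_d$ of the gate. It also preserves $\sigma_{d'}$ if the circuit is balanced for $d'$. This proves the first two statements.

Let $g'$ be the function at gate $g$ after pruning. For fixed $w$ and all large $\lambda$ we have $g(w+\lambda d)=g'(w)+\lambda\sigma_d(g)$, by induction over the gates. Indeed, at a comparison with equal slopes the term in $\lambda$ factors out, and at a comparison with different slopes it eventually decides the outcome. The other gates are immediate. Applying this to the output proves the last statement. •

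Let $d_t$ be the indicator vector of stage $t$. For an inner node $v$, let $d_v$ be $+1$ on the edges entering $v$, $-1$ on the edges leaving $v$, and 0 elsewhere. Then

$$F_N(w+\lambda d_t)=F_N(w)+\lambda,\qquad F_N(w+\lambda d_v)=F_N(w).$$

Call a circuit *normal* if it is balanced for all $d_t$ and $d_v$. By Lemma 1, some normal circuit computes $F_N$ with $A(\gamma,m,N)$ additions.

In a normal circuit, the *load* of $g$ in stage $t$ is $\sigma_{d_t}(g)\ge0$. An inner node $v$ is a *pin* of $g$ if $\sigma_{d_v}(g)\ne0$. The *joints* of an addition are the nodes that are pins of at least one of its arguments. Loads, pins and joints do not depend on the input.

**Lemma 2** *Let $d$ be the indicator vector of an edge set $B$. If $g(w+\lambda d)=g(w)$ for all $w$ and $\lambda$, then $g$ does not depend on the weights in $B$. In particular, a gate does not depend on a stage in which its load is zero.*

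**Proof:** If $w'$ differs from $w$ only on $B$, then $w-\lambda d\le w'\le w+\lambda d$ for large $\lambda$. Since $g$ is nondecreasing, $g(w')=g(w)$. •

Call an input *generic* if all path scores are distinct and every gate is affine in a neighborhood of it. The other inputs lie in finitely many hyperplanes. Hence any finite family of inputs can be made generic by adding one common, arbitrarily small vector $\eta$.

At a generic input every gate has a nonnegative gradient. Its *support* $S(g)$ is the set of edges where the gradient is positive. The support of $F_N$ is the $N$th best path.

**Lemma 3** *Suppose that, at a generic input of a normal circuit, $S(g)$ is contained in a path $x$. Then:*

1. *the edge of $x$ in stage $t$ belongs to $S(g)$ exactly when $g$ has positive load in stage $t$;*
2. *every pin of $g$ lies on $x$;*
3. *if exactly one of the two edges of $x$ at an inner node belongs to $S(g)$, that node is a pin of $g$.*

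**Proof:** By (3), $\sigma_d(g)=\langle\nabla g,d\rangle$ for $d=d_t$ and $d=d_v$. All three statements follow because $\nabla g$ vanishes outside $x$. •

**Lemma 4** *Suppose that the output has a path $x$ as its support at a generic input. Let $\mathcal P$ be a property of edge sets that holds for $x$ and fails for all sets with at most one edge. Then there is an addition $g=g_1+g_2$ such that $S(g)=S(g_1)\cup S(g_2)$ is contained in $x$ and has $\mathcal P$, while neither $S(g_1)$ nor $S(g_2)$ has $\mathcal P$.*

**Proof:** Take the first gate whose support is contained in $x$ and has $\mathcal P$. It is not an input or a constant. At a generic input, a scaling or comparison has the same support as one of its arguments, so the gate is an addition. Nonnegative gradients cannot cancel, so its support is the union of those of its arguments. These are earlier gates with supports in $x$, and therefore they lack $\mathcal P$. •

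### 5.2 The cost per edge

Fix a normal circuit for $F_N$ and write $\kappa=\kappa(N)$. Let $e=(u,v)$ be an inner edge in stage $t$.

An addition is *attached* to $e$ if one of its arguments has pin set exactly $\{u,v\}$. It is *private* to $e$ if, moreover, that argument has positive load in stage $t$, while the other argument has zero load in stage $t$ and no pins outside $\{u,v\}$. We call this other argument the *partner*.

An addition is attached to at most two edges. An addition that is private to $e$ is attached only to $e$.

**Lemma 5** *If $\gamma\ge3\kappa$, every inner edge has at least $\kappa$ private additions or at least $2\kappa$ attached additions.*

**Proof:** Suppose both statements fail for $e=(u,v)$ in stage $t$. Call an addition private to $e$ *left* if its partner has positive load in stage $t-1$, and *right* otherwise. Let there be $a$ left and $b$ right additions. Since $a+b<\kappa$, (2) gives

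$$(a+1)(b+1)\le N.\tag{4}$$

*Choice of nodes.* For each addition attached to $e$ that has a joint outside layers $t$ and $t+1$, mark one such joint. Fewer than $2\kappa$ nodes are marked, so every layer has more than $\kappa$ unmarked nodes. Among the unmarked nodes choose a set $I$ of $a+1$ nodes in layer $t-1$ and a set $J$ of $b+1$ nodes in layer $t+2$. Also choose one unmarked node in each layer before $t-1$ and each layer after $t+2$.

*Choice of weights.* Outside stage $t$, give weight 0 to:

- the edges between chosen nodes in consecutive layers;
- the edges from $I$ to $u$ and from $v$ to $J$;
- the edges from one fixed node of $I$ to all of layer $t$;
- the edges from all of layer $t+1$ to one fixed node of $J$.

The other edges outside stage $t$ get weight $-2$.

For $0\le q<N$, complete these weights to an input $w^q$ as follows. The edge $e$ gets weight 0, some $q$ edges of stage $t$ that avoid $u$ and $v$ get weight 1, and the rest of stage $t$ gets weight $-1$. There are enough edges, because

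$$N<(\kappa/2+1)^2\le(\gamma/6+1)^2\le(\gamma-1)^2.$$

Under $w^q$, exactly $q$ paths have score 1. For each $(i,j)\in I\times J$, one path $x^{ij}$ through $i,u,v,j$ has score 0. All other paths have score at most $-1$. Add a common vector $\eta$ with $\|\eta\|_1<1$ that makes all the inputs $w^q$ generic.

*Choice of a path.* The inputs $w^q+\eta$ differ only in stage $t$. By Lemma 2, each partner has the same support at all of them. Strike out $i\in I$ if the support of the partner in some left addition meets stage $t-1$ in exactly the edge $(i,u)$. Strike out $j\in J$ if the support of the partner in some right addition meets stage $t+1$ in exactly the edge $(v,j)$.

Some $i$ and some $j$ remain. Let $x=x^{ij}$, and let $r$ be its rank among the paths indexed by $I\times J$. This rank does not depend on $q$, and $r\le N$ by (4). So $x$ is the $N$th best path at the input $w^{N-r}+\eta$.

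*Contradiction.* At this input apply Lemma 4 with the property "contains $e$ and at least one other edge". After exchanging the arguments if necessary, we obtain an addition $g_1+g_2$ with

$$S(g_1)=\{e\},\qquad\emptyset\ne S(g_2)\subseteq x\setminus\{e\}.$$

By Lemma 3, this addition is attached to $e$ and all its joints lie on $x$. Since $x$ has no marked node, the only joints are $u$ and $v$. Part 1 of Lemma 3 now shows that the addition is private to $e$, with partner $g_2$.

By part 3 of Lemma 3, $S(g_2)$ contains either all or none of the prefix of $x$ at $u$. The same holds for the suffix at $v$. If it contains the prefix, the addition is left and $i$ was struck out. Otherwise it contains the suffix, the addition is right, and $j$ was struck out. Both cases contradict the choice of $x$. •

We can now state the main theorem.

**Theorem 2** *If $m\ge4$ and $\gamma\ge3\kappa(N)$, then*

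$$A(\gamma,m,N)\ge\kappa(N)\gamma^2(m-3).$$

**Proof:** An inner edge with at least $\kappa$ private additions collects one unit from each of them. Every other inner edge collects half a unit from each of its attached additions. By Lemma 5 each inner edge collects at least $\kappa$, and no addition pays more than one unit. •

### 5.3 The cost per node

Theorem 1 has a second term that is linear in $N$. We show that such a term is needed even for the single output $F_N$.

**Theorem 3** *Let $\gamma\ge4$, $N\ge2$, $n=\lfloor\log_2N\rfloor$ and $m>4n$. Then*

$$A(\gamma,m,N)\ge\frac{\gamma mN}{32}\min\Bigl(1,\frac{\gamma}{4n}\Bigr).$$

**Proof:** Fix a normal circuit for $F_N$ with $A=A(\gamma,m,N)$ additions. Put $M=\lfloor(m-1)/2\rfloor$. Then $M\ge2n$, so $2^M>N$.

*Two tracks.* A *track* consists of two nodes in each of the layers $2,4,\ldots,2M$, one node in every other layer, and all trellis edges between these nodes. One of its two nodes in layer $2i$ is called *detour $i$*. A path in a track is determined by the set of detours it takes.

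Choose a *main track* by picking its nodes uniformly at random, independently in each layer. Choose any *auxiliary track* that shares no node with it. Let $H$ be the union of the two tracks.

Prune the circuit along the vector $d$ that is $-1$ outside $H$ and 0 on $H$. By Lemma 1, the new circuit computes the $N$th best score among the paths in $H$. It is normal, and its loads, pins and joints are those of the original circuit. We work with this pruned circuit until the final count.

*The inputs.* For $n\le k\le M$ and $0\le q<N$, define $w^{k,q}$ by starting from zero weights and making the following changes:

- On the main track, the edge entering detour $i$ gets weight $-2^{-i}$ if $i\le k$, and $-1$ if $i>k$.
- On the auxiliary track, the edge entering detour $i$ gets weight $-2^im$.
- The amount $(2q-1)m$ is added to every auxiliary edge in stage $m-1$.

The main scores lie in $[-M,0]$. The auxiliary scores are $(2q-1-2j)m$ for $0\le j<2^M$. Thus $q$ auxiliary paths lie above all main paths, and the others lie below all main paths. Make all these inputs generic by a common perturbation that preserves strict inequalities between path scores.

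For a given $k$, the $2^n$ best main paths are those that take detours only in $\{k-n+1,\ldots,k\}$. A *target* is a pair $(k,x)$, where $x$ is such a path and takes detour $k-n+1$. The number of targets is

$$(M-n+1)2^{n-1}\ge mN/16.\tag{5}$$

*Witnesses.* Let $(k,x)$ be a target, and let $r\le N$ be the rank of $x$ in the main track. At the perturbed input $w^{k,N-r}$, the output has support $x$. Let $Z$ consist of the $2n$ edges of $x$ in stages $2(k-n)+1,\ldots,2k$. Lemma 4, with the property "contains $Z$", gives an addition $g_1+g_2$. Call it the *witness* of the target.

Each of $S(g_1)$ and $S(g_2)$ contains some but not all of $Z$. By Lemma 3, each argument has zero load in some stage, and each has a pin in a layer $\tau$ with

$$2(k-n)+2\le\tau\le2k.\tag{6}$$

All joints of the witness lie on $x$.

*Claim 1: For each $k$, an addition is the witness of at most one target $(k,x)$.*

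Let $h$ be an argument of a witness. Its support lies in $H$, so $\sigma_d(h)=\langle\nabla h,d\rangle=0$. By (3) and Lemma 2, $h$ does not depend on weights outside $H$.

Let $D_t$ be the indicator vector of the auxiliary edges in stage $t$. On $H$, the vector $D_{t-1}-D_t$ agrees with the sum of the $d_v$ over the auxiliary nodes of layer $t$. These nodes are not pins of $h$, so $h$ is invariant along $D_{t-1}-D_t$. It is also invariant along $D_s$ for a stage $s$ in which its load is zero. Hence it is invariant along $D_{m-1}$.

For fixed $k$, the inputs differ only by multiples of $D_{m-1}$. The witness therefore has the same support at all of them. This support determines $Z$, and hence $x$. Claim 1 follows.

A given $\tau$ satisfies (6) for at most $n$ values of $k$. Consequently an addition with $p$ joints is the witness of at most $pn$ targets.

*Claim 2: An addition with exactly one joint is the witness of at most one target.*

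Let its joint $z$ lie in layer $\tau$, and suppose it is the witness of $(k,x)$ and $(k',x')$. By Lemma 3, the supports of its arguments are in each case the prefix and the suffix of the path at $z$. The loads determine which argument holds the prefix. This argument depends only on the stages before $\tau$.

By (6) we have $\tau\le2\min(k,k')$, so the two inputs agree in those stages. Thus $x$ and $x'$ have the same prefix at $z$. Again by (6), this prefix contains the first detour of $x$ and the first detour of $x'$. These are $k-n+1$ and $k'-n+1$, so $k=k'$. Claim 1 now gives $x=x'$.

*Counting.* The joints of an addition were fixed before the tracks were chosen. It can be a witness only if its $p\ge1$ joints lie in distinct layers and all belong to the main track. This has probability at most $(2/\gamma)^p$.

The expected number of targets it witnesses is therefore at most $2/\gamma$ if $p=1$. For $p\ge2$ it is at most $pn(2/\gamma)^p\le8n/\gamma^2$. Every target has a witness, so (5) gives

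$$\frac{mN}{16}\le A\cdot\max\Bigl(\frac2\gamma,\frac{8n}{\gamma^2}\Bigr).$$

This is the stated bound. •

## 6 Circuits that subtract

We now allow gates $g-h$, still without branching. Max-marginals can then be subtracted, as in [Nilsson and Goldberger 2001]. The remaining difficulty is to reach the few relevant nodes without searching for them. We do this by hashing.

**Theorem 4** *If $N\le\gamma^{1/6}$, a circuit with subtraction computes $F_1,\ldots,F_N$ with $O(\gamma^2m\log\gamma)$ gates in total.*

**Proof:** One forward-backward iteration gives the best score $f(u)$ through each node and the best score $f(u,v)$ through each edge. Compute the $N$th largest edge value in each stage, and let $\theta$ be the maximum of these numbers.

Different edges of a stage lie on different paths, so $\theta\le F_N$. Call a node *active* if $f(u)>\theta$. An active node before the last layer has an outgoing edge of value above $\theta$. Hence each such layer has fewer than $N$ active nodes.

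Write $c^+=\max(c,0)$ and $z(u,v)=(f(u,v)-\theta)^+$. For $r\le N$ put

$$L_r(u)=\bigl(\text{$r$th best prefix score at }u+\text{best suffix score at }u-\theta\bigr)^+,$$

with $L_r(u)=0$ if there are fewer than $r$ prefixes. In layer 1 these values are immediate. In layer $m$, the $N$ largest of them are $F_1-\theta,\ldots,F_N-\theta$.

We claim that $L_1(v),\ldots,L_N(v)$ are the $N$ largest of the numbers

$$\bigl(L_r(u)-L_1(u)+z(u,v)\bigr)^+,\tag{7}$$

where $u$ runs over the previous layer and $r\le N$. To see this, let $c_1,c_2,c_3$ be the values of $L_r(u),L_1(u),z(u,v)$ before taking positive parts. The $r$th prefix at $u$, followed by $(u,v)$ and the best suffix at $v$, has score $\theta+c_1-c_2+c_3$. Since $c_1,c_3\le c_2$, we have

$$(c_1-c_2+c_3)^+=(c_1^+-c_2^++c_3^+)^+.$$

Indeed, both sides vanish unless $c_1$ and $c_3$ are positive. A missing prefix contributes zero to (7). This proves the claim.

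Let $k=\lceil\log_2\gamma\rceil$, and label the nodes of a layer by distinct polynomials over $\mathbb F_2$ of degree below $k$. Let $Q$ be the least power of two that exceeds $kN^2$. Each $\xi\in\mathbb F_Q$ defines an $\mathbb F_2$-linear map $h_\xi(u)=u(\xi)$, whose fibers we call *buckets*. Two nodes collide for fewer than $k$ values of $\xi$. So more than half of the maps are injective on the active nodes.

For each $\xi$, sum each of the vectors $L_r(\cdot)$ and $z(\cdot,v)$ over every bucket. Then evaluate (7) with buckets in place of nodes, and select the $N$ largest values for each $v$. All these vectors vanish on inactive nodes. The result is therefore correct whenever $h_\xi$ is injective on the active nodes. The median over $\xi$ gives each $L_r(v)$ exactly.

It remains to count gates. Regard each vector as a function on $\mathbb F_2^k$, padded with zeros. The Walsh–Hadamard transform of its bucket sums, evaluated at $y$, equals its own transform evaluated at $h_\xi^{\mathsf T}y$. So one fast transform of length $2^k$ and $Q$ inverse transforms of length $Q$ give all its bucket sums. This costs $O(\gamma\log\gamma+Q^2\log Q)$ gates for each of the $\gamma+N$ vectors.

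Evaluating (7) and selecting costs $O(\gamma Q^2N\log2N)$ gates, and the medians cost $O(\gamma NQ\log Q)$. The total per stage, including the computation of $f$ and $\theta$, is

$$O(\gamma^2\log\gamma+\gamma N^5\log^3\gamma)=O(\gamma^2\log\gamma).\qquad\bullet$$

## 7 Complexity issues

Theorems 1 and 2 give, for $\gamma\ge3\kappa(N)$,

$$0\le A(\gamma,m,N)-\kappa(N)\gamma^2(m-3)\le\gamma(m-2)N(1+\ln\gamma).$$

Thus, if $\gamma\to\infty$ and $N=o(\gamma^2/\log^2\gamma)$, then uniformly in $m\ge4$,

$$A(\gamma,m,N)=(1+o(1))\bigl(\lceil2\sqrt{N+1}\,\rceil-2\bigr)\gamma^2(m-3).$$

In this range, spending $N$ additions per inner edge is optimal only for $N=1$ and $N=2$.

Next let $\gamma\ge4$, $2\le N\le2^\gamma$ and $m>4\log_2N$. Theorem 3 gives $A=\Omega(\gamma mN)$. If $\gamma\ge6\sqrt N$, Theorem 2 gives $A=\Omega(\gamma^2m\sqrt N)$. Otherwise $\gamma mN>\gamma^2m\sqrt N/6$. So there are absolute constants $c,C>0$ with

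$$c\,(\gamma^2m\sqrt N+\gamma mN)\le A(\gamma,m,N)\le C\,(\gamma^2m\sqrt N+\gamma mN\log\gamma).$$

For comparison, suppose $N\le\gamma$ and $\log m=O(\gamma)$. The time (1) is then $O(\gamma^2m)$, and every monotone circuit is larger by a factor $\Omega(\sqrt N)$. For $N=\lfloor\gamma^{1/6}\rfloor$, monotone circuits need $\Omega(\gamma^{2+1/12}m)$ gates, while Theorem 4 uses $O(\gamma^2m\log\gamma)$.

Theorem 3 also applies to narrow trellises. With $\gamma=4$, $m=4n+1$ and $N=2^n$, the single score $F_N$ is a function of $64n$ weights that requires at least $2^{n-1}$ additions.

## 8 Conclusion

On a sufficiently wide complete trellis with unrestricted weights, a fixed network of additions and comparisons can reduce the cost per edge of N-best decoding from $N$ additions to $\lceil2\sqrt{N+1}\,\rceil-2$, and no further. The rest of the saving obtained by Nilsson and Goldberger requires an additional operation, such as branching or subtraction.

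Three questions remain. There is a factor $\log\gamma$ between our bounds on the cost per node, and a larger gap when $N>2^\gamma$. We do not know whether subtraction removes the factor $\sqrt N$ for all $N\le\gamma$. We also do not know whether the lower bounds persist when all stages share one transition matrix.
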